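# Asymptotically optimal splits for random projection trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the greedy projection split of the random projection tree is asymptotically optimal for every distribution with a bounded fourth moment. Up to a factor $1+\epsilon$ in depth and an additive $\epsilon$ in quantization error, it matches every top-down tree of large depth $n$ that picks each direction from $e^{o(n)}$ fresh random candidates and cuts at an arbitrary point. If leaves are counted instead of levels, the optimum among such trees of depth $O(n)$ is approached by cutting far out in the tail. For uniform distributions on uniformly smooth manifolds, as the dimension and then the rate grow, the two optima are about $2.87$ and exactly $1$ times the error of the best quantizer.

## 1 Introduction

A random projection tree (RP tree) partitions $\mathbb R^D$ by repeatedly cutting cells along random directions. Replacing each point by the mean of its cell gives a vector quantizer. Freund, Dasgupta, Kabra and Verma [1] showed that its error halves every $O(d)$ levels when the cells have local covariance dimension $d$.

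Their tree makes two design choices. It cuts each projection at the point that most reduces the projected variance, and in practice it tries several directions and keeps the best. Both choices are greedy. A cut that does less now might leave cells that are easier to divide later, and a wider search over directions might gain a little at every level. How good can a tree built from random directions be, and which rule gets there?

### Levels, leaves, and vector quantization

A tree has two natural costs. Its depth governs the time to encode a point, and its number of leaves is the size of the codebook. We find the asymptotic optimum for each. For depth, the answer is informally as follows.

> Let a tree of depth $n$ draw $e^{o(n)}$ fresh random directions at each node, and then choose a direction and a split point by any method, with full knowledge of the distribution. The greedy tree with one direction per node has at most $o(1)$ more error after $(1+o(1))n$ levels.

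This is uniform over all dimensions and all distributions with $\mathbb E\|X\|^4\le1$. It becomes false with $e^{Cn}$ candidates for a large constant $C$.

For codebook size, one should instead cut many standard deviations from the mean. The best error with $e^{rn}$ leaves and depth $O(n)$ is that of observing the point through additive Gaussian noise that lets through $rn$ nats.

These are limit theorems, without a rate. Their error terms are additive, so they are informative while the error is a fixed fraction of the variance. On a manifold, this means depth proportional to its dimension. They do not cover splits by distance, reuse of a direction along a path, or rules that see the directions of deeper levels.

### Random projections and Gaussian channels

Earlier analyses of RP trees and their relatives [1–6] bound, up to constant or logarithmic factors, the number of levels that a given rule needs. Such bounds cannot rank rules, since a constant factor in depth changes the exponent of the error.

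A path in the tree is also a sequence of one-bit measurements with adaptive thresholds. Particular threshold schemes are studied in [7, 8], and [9] uses the replica method to tune thresholds. Exact error formulas have been proved for nonadaptive measurements of signals with independent coordinates [10, 11]. Our results identify the best adaptive thresholds for an arbitrary prior.

The proof borrows several ideas. Tracking the information in one more measurement is the approach of Reeves and Pfister [10]. Adding a Gaussian channel to obtain a Hamilton–Jacobi equation is the method of Mourrat [12], applied to generalized linear models by Chen and Xia [13]. The covariance bounds come from stochastic localization [14, 15], and the near-Gaussianity of projections is in the spirit of [16]. Marco and Neuhoff [17] showed that extreme thresholds are efficient for a scalar Gaussian source. Our main additions are a limit equation that holds for every split rule, and a comparison principle that ranks its solutions.

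## 2 The split rules

### 2.1 Trees built from random directions

Let $\mu$ be a distribution on $\mathbb R^D$, possibly that of a finite data set, and let $X\sim\mu$ be independent of the tree.

**Definition 1** *An $M$-candidate tree is built level by level. Each cell receives $M$ vectors with law $N(0,I_D)$, independent of all earlier levels; cells on one level may share them. An arbitrary procedure selects one vector $g$ and a threshold $\theta\in[-\infty,\infty]$. The cell is split according to whether $g\cdot x\le\theta$.*

Write $C_t$ for the cell at depth $t$ that contains $X$, and
$$\mathrm{Err}_t=\mathbb E\|X-\mathrm{mean}(C_t)\|^2 .$$
The expectation is over $X$ and the tree. A *pruning* is a subtree with the same root whose leaves partition the space. It may be chosen after the whole tree is built, and its error is defined in the same way.

### 2.2 Two simple rules

Both rules use a single direction. The first is the projection split of [1].

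**procedure** CHOOSERULE($C$), *greedy version*
  draw $g\sim N(0,I_D)$
  choose $\theta$ to minimize the within-group variance of $g\cdot X$ on $C$
  **return** the rule $g\cdot x\le\theta$

**procedure** CHOOSERULE($C$), *offset version with parameter $z>0$*
  draw $g\sim N(0,I_D)$
  $\theta\leftarrow g\cdot\mathrm{mean}(C)+z\sqrt{\operatorname{tr}\operatorname{cov}(C)}$
  **return** the rule $g\cdot x\le\theta$

### 2.3 Theoretical guarantees

**Theorem 2 (levels)** *For every $\epsilon>0$ there are $\beta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\mathbb E\|X\|^4\le1$, then every $e^{\beta n}$-candidate tree $\mathcal T$ satisfies*
$$\mathrm{Err}_{\lceil(1+\epsilon)n\rceil}(\text{greedy})\le \mathrm{Err}_n(\mathcal T)+\epsilon .$$

**Theorem 3 (leaves)** *For every $\epsilon>0$ there are $z$ and $C$, and for every $L$ there are $\beta>0$ and $n_0$, with the following property. If $n\ge n_0$ and $\mathbb E\|X\|^4\le1$, the offset tree has a pruning of depth at most $Cn$ with at most $2^{(1+\epsilon)n}$ leaves. Its error exceeds by at most $\epsilon$ that of any pruning of any $e^{\beta n}$-candidate tree with depth at most $Ln$ and at most $2^n$ leaves.*

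Both optima can be computed. Consider a sequence $\mu_n$, in any dimensions, with uniformly bounded fourth moments.

**Definition 4** *The profile of $\mu_n$ is the random function*
$$i_n(s)=\frac1n\,\mathrm{KL}\Big(N\big(X,\tfrac1{ns}I\big)\,\Big\|\,\mu_n*N\big(0,\tfrac1{ns}I\big)\Big).$$

We will see that every limit $i$ of profiles is concave and nondecreasing. With $i'$ its right derivative, put
$$\Psi(v)=\sup_{s\ge0}\,[\,i(s)-sv/2\,],\qquad \Gamma(r)=2i'(s_r),\qquad s_r=\sup\{s:i(s)\le r\},$$
where $\Gamma(r)=0$ if $s_r=\infty$. By the I-MMSE relation [18], $\Gamma$ is the error of the Gaussian channel as a function of its information.

Let $N$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let $h$ be binary entropy in nats, and $h_z=h(\Phi(z))$. For $0<\rho\le1$ define
$$H_z(\rho)=\mathbb E\,h\Big(\Phi\Big(\frac{z-\sqrt{1-\rho}\,N}{\sqrt\rho}\Big)\Big),\qquad J_z(\rho)=h_z-H_z(\rho).$$
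Set $J_z(0)=h_z$, $J_z(\rho)=0$ for $\rho\ge1$, and $J_z(v/0)=0$ for all $v\geq 0$.

**Theorem 5** *Suppose $i_n(s)\to i(s)$ in probability for each $s$, with $i$ nonrandom.*

*(a) There is a unique bounded, nonincreasing, right-continuous $V_*:(0,\infty)\to[0,\infty)$ such that, for all $\tau>0$,*
$$\int_0^\tau J_0\big(v/V_*(u)\big)\,du\le\Psi(v)\quad\text{for all }v\ge0,\text{ with equality at }v=V_*(\tau).$$
*At each continuity point $\tau$, the greedy tree has $\mathrm{Err}_{\lfloor n\tau\rfloor}\to V_*(\tau)$, and all $e^{o(n)}$-candidate trees have $\liminf\mathrm{Err}_{\lfloor n\tau\rfloor}\ge V_*(\tau)$.*

*(b) Let $r>0$ be a continuity point of $\Gamma$. Prunings of $e^{o(n)}$-candidate trees with depth $O(n)$ and at most $e^{rn}$ leaves have error at least $\Gamma(r)-o(1)$. Such prunings of offset trees come arbitrarily close to this bound.*

The proofs are in the supplementary material.

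## 3 Examples

### 3.1 Manifolds

Let $\mathcal M_d$ be a compact $d$-dimensional manifold in the unit ball of some $\mathbb R^D$. Suppose its volume is that of a $d$-ball of radius $a_d$, where $a_d\to a\in(0,\infty)$.

Call this family *uniformly smooth* if for each $\gamma>1$ there is $r_0>0$, independent of $d$, with the following property. For every $x\in\mathcal M_d$, some $\gamma$-bi-Lipschitz map sends $\mathcal M_d\cap B(x,r_0)$ onto a subset of $\mathbb R^d$ containing $B(0,r_0/2)$, and sends $x$ to $0$. Spheres are an example, as are the tori $(d^{-1/2}S^1)^d$ that describe $d$ joint angles.

Let $\mu_d$ be uniform on $\mathcal M_d$, and let $Q$ be the least error of any quantizer with at most $2^{Rd}$ codewords. Define
$$\kappa=\exp\Big(\frac1{\ln2}\int_0^1H_0(\rho)\frac{d\rho}{\rho}-1\Big).$$
Numerically, $\kappa\approx2.87$.

**Theorem 6** *Fix a uniformly smooth family and $\epsilon>0$. For each sufficiently large $R$, the following hold for all large $d$.*

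*(a) The greedy tree of depth $\lfloor Rd\rfloor$ has error at most $(\kappa+\epsilon)Q$.*

*(b) Any $e^{o(d)}$-candidate tree of that depth has error at least $(\kappa-\epsilon)Q$. So does any pruning of the greedy tree with depth $O(d)$ and at most $2^{Rd}$ leaves.*

*(c) Some offset tree has a pruning with depth $O(d)$, at most $2^{Rd}$ leaves, and error at most $(1+\epsilon)Q$.*

Thus the two costs really do call for different split points.

### 3.2 Exponentially many candidates

Take $\mu_n=N(0,I_n/n)$. Then $i(s)=\frac12\ln(1+s)$, and $\Psi(e^{-x})=\frac12(x-1+e^{-x})$ for $x\ge0$. Compare left derivatives in $x$ at the point of equality in Theorem 5(a), with $\tau=1$. Lemma 7(b) below gives $\frac12(1-V_*(1))<1/\pi$. So the greedy tree has limiting error strictly above $1-2/\pi$ at depths slightly beyond $n$.

Now let each level share $e^{Cn}$ independent candidates. For large $C$, with high probability one candidate at level $j$ lies within a prescribed small angle $\phi$ of the $j$th axis. Cutting at zero along these directions gives error at most $1-(2/\pi)\cos^2\phi+o(1)$ at depth $n$. Hence Theorem 2 fails when $\beta$ is large.

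# Supplementary material

Throughout, $\mu_n$ has uniformly bounded fourth moments, and its limiting profile may be random. Matrix norms are operator norms. The letter $C$ denotes constants independent of $n$.

## A The information in one cut

Let $w(z)=\varphi(z)^2/(\Phi(z)\Phi(-z))$, and let $k_z(x)=\frac{d}{dx}J_z(e^{-x})$ for $x>0$.

**Lemma 7**

*(a) $J_z(\rho)$ is continuous on $[-\infty,\infty]\times[0,\infty]$, and is convex and nonincreasing in $\rho$. Also $-J_z'\ge w(z)/2$ on $(0,1)$.*

*(b) $0\le k_z\le k_0$. Moreover $k_0(0+)=1/\pi$, $k_0(x)=O(e^{-x/2})$, and $k_0(x)=\int_x^\infty f$ for some $f>0$.*

*(c) $w$ is even and strictly decreasing on $(0,\infty)$, and $w(z)/(2h_z)\to1$ as $z\to\infty$.*

*Proof.* For (c), put $m(z)=\mathbb E[N-z\mid N>z]$. Then $m'=-\operatorname{Var}(N\mid N>z)<0$ and $(\ln w)'=m(z)-m(-z)$. As $z\to\infty$, we have $w(z)\sim z\varphi(z)$ and $h_z\sim z\varphi(z)/2$.

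Continuity in (a) follows from bounded convergence and $0\le H_z\le h_z$. For a Brownian motion $W$, let $p_u=\Phi((z-W_u)/\sqrt{1-u})$, and let $p'_u$ be its derivative in $W_u$. Both are martingales on $[0,1)$. Itô's formula for $h(p_u)$ gives, at $u=1-\rho$,
$$H_z'(\rho)=\frac12\,\mathbb E\Big[\frac{p_u'^2}{p_u}+\frac{p_u'^2}{1-p_u}\Big]=\frac1{2\rho}\,\mathbb E\,w\Big(\frac{z-\sqrt{1-\rho}\,N}{\sqrt\rho}\Big).$$
The middle expression increases with $u$, because $(x,y)\mapsto x^2/y$ is convex. It equals $w(z)/2$ at $u=0$. This proves (a).

The same formula gives $k_z(x)=\frac12\mathbb E\,w(ze^{x/2}-\sqrt{e^x-1}\,N)$. The superlevel sets of $w$ are centered intervals, so this is largest at $z=0$. The rest of (b) follows from $w(0)=2/\pi$, the integrability of $w$, and $yw'(y)<0$ for $y\ne0$. ∎

## B The limit of an arbitrary tree

### B.1 Side information

Fix a horizon $T$. Let $\mathcal F_t$ be generated by $C_t$ and the construction of the first $t$ levels. Let $m_t$ and $\Sigma_t$ be the conditional mean and covariance of $X$, and put $e_t=\|X-m_t\|^2$. Write $(g,\theta)$ for the split of $C_t$, and $B=\mathbf 1\{g\cdot X\le\theta\}$.

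For the analysis only, we reveal
$$A=\min\big(\lfloor\sqrt q\,\|X\|^2\rfloor,\,q-1\big),\qquad Y_s=s\sqrt n\,X+W_s,$$
where $q$ is an integer and $W$ is an independent Brownian motion in $\mathbb R^D$. Let $\mathcal G_{t,s}$ be generated by $\mathcal F_t$, $A$ and $(Y_r)_{r\le s}$. Define $m_{t,s},\Sigma_{t,s},e_{t,s}$ accordingly, and put $\sigma^2_{t,s}=\operatorname{tr}\Sigma_{t,s}$.

The martingale $s\mapsto m_{t,s}$ has diffusion matrix $\sqrt n\,\Sigma_{t,s}$ [14, 15], so
$$\int_0^\infty\mathbb E\|\Sigma_{t,s}\|^2\,ds\le C/n.\tag{1}$$

We also use a starting time $\delta=\delta_n\ge0$. Below, $t$ is uniform among the integers in $[0,nT)$, and $s$ is either $\delta$ or uniform on $(\delta,S)$ for an arbitrary fixed $S$. The symbol $\approx$ means that the difference tends to zero in probability.

Call $(\delta,q)$ *admissible* if $\delta\to0$, $q\to\infty$, $\ln q=o(n)$, and
$$\|\Sigma_{t,\delta}\|\approx0,\qquad \mathbb E\big[((g-g^\circ)\cdot(X-m_{t,\delta}))^2\big]\to0.\tag{2}$$
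Here $g^\circ$ must be standard Gaussian given $\mathcal F_t$, and $(g,g^\circ,\theta)$ must be independent of $(X,W)$ given $\mathcal F_t$.

**Lemma 8** *Every sequence of $e^{o(n)}$-candidate trees has admissible parameters.*

*Proof.* Take $q=n$, and take $\delta'\to0$ with $(1+\ln M)/(n\delta')\to0$. By (1), some $\delta\in[\delta',2\delta']$ has $\mathbb E\|\Sigma_{t,\delta}\|^2\le C/(n\delta')$.

Given $\mathcal F_t$, the selected vector has density at most $M$ relative to the standard Gaussian. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [19] gives a coupling with $\mathbb E\|g-g^\circ\|^2\le2\ln M$. The conditional mean estimates $(g-g^\circ)\cdot X$ at least as well as $(g-g^\circ)\cdot Y_\delta/(\delta\sqrt n)$ does. So the expectation in (2) is at most $2\ln M/(n\delta)$. ∎

Fix admissible parameters. Then $\mathbb E\|\Sigma_{t,s}\|\to0$. If $y$ is a $\mathcal G_{t,s}$-measurable vector with bounded second moment, Cauchy–Schwarz gives $\mathbb E|(X-m_{t,s})\cdot y|\to0$. Hence
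$$\|X-y\|^2\approx e_{t,s}+\|m_{t,s}-y\|^2,\qquad e_{t,s}\approx\sigma^2_{t,s}.\tag{3}$$
For the second statement, take $y=0$ in the first. This shows that $e_{t,s}$ is close in $L^1$ to the $\mathcal G_{t,s}$-measurable quantity $A/\sqrt q-\|m_{t,s}\|^2$.

### B.2 A single split

We will prove convergence in probability by checking it along *good sequences* of outcomes. These are sequences on which the quantities already known to vanish in probability do vanish, and finitely many tight quantities stay bounded. We pass to subsequences freely.

**Lemma 9** *Let $Z_n$ be centered random vectors with $\|\operatorname{cov}Z_n\|\to0$. Suppose $R_n-\|Z_n\|\to0$ in probability and $R_n\Rightarrow R$. Given an independent standard Gaussian $g$, the law of $(g\cdot Z_n,R_n)$ converges weakly, in probability, to that of $(RN,R)$, with $N$ independent of $R$.*

*Proof.* Let $\psi$ be smooth, bounded and 1-Lipschitz, and put $F(g)=\mathbb E[\psi(g\cdot Z_n,R_n)\mid g]$. Its mean is $\mathbb E\psi(\|Z_n\|N,R_n)$. Also $\|\nabla F\|^2\le\|\operatorname{cov}Z_n\|$, so its variance vanishes by the Gaussian Poincaré inequality. ∎

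Define the standardized threshold $\zeta_t=(\theta-g\cdot m_{t,\delta})/\sigma_{t,\delta}$, taken to be $0$ if $\sigma_{t,\delta}=0$. Let $\alpha^{(t)}$ be its law given $\mathcal G_{t,\delta}$, which is also its law given $\mathcal G_{t,s}$. Put
$$p_{t,s}=\mathbb P(B=1\mid\mathcal G_{t,s},g,\theta),\qquad h_{t,s}=\mathbb E[h(p_{t,s})\mid\mathcal G_{t,s}].$$

**Lemma 10** *For each $\eta>0$, on the event $e_{t,\delta}>\eta$,*
$$h_{t,s}\approx\int\big[h_z-J_z(e_{t,s}/e_{t,\delta})\big]\,\alpha^{(t)}(dz).$$

*Proof.* Let $y=m_{t,s}-m_{t,\delta}$. We first show that $g^\circ\cdot y$ is nearly independent of $\zeta_t$ given $\mathcal G_{t,s}$.

Condition on $\mathcal G_{t,\delta}$. Fix $\omega\in\mathbb R$ and a continuous $\psi:[-\infty,\infty]\to[-1,1]$. Put $\chi_y=e^{\mathrm i\omega g^\circ\cdot y}-e^{-\omega^2\|y\|^2/2}$, and let $\mathbb E_g$ average over $(g,g^\circ,\theta)$. Direct calculation gives $|\mathbb E_g\chi_y\overline{\chi_{y'}}|\le\omega^2|y\cdot y'|$. Choose a phase for each $y$ to remove the absolute value below, and apply Cauchy–Schwarz in $g$. With $y'$ an independent copy of $y$,
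$$\big(\mathbb E_y|\mathbb E_g\,\psi(\zeta_t)\chi_y|\big)^2\le\omega^2\,\mathbb E|y\cdot y'|\le\omega^2\sigma_{t,\delta}\|\Sigma_{t,\delta}\|^{1/2}\approx0.$$
The second inequality uses $\mathbb E\,yy^{\top}\preceq\Sigma_{t,\delta}$. Apply this to a countable dense set of pairs $(\omega,\psi)$.

Now condition on $\mathcal G_{t,s}$ and take a good sequence. By (3), we may assume
$$\sigma_{t,\delta}\to c>0,\qquad\sigma_{t,s}^2\to c^2\rho,\qquad\|y\|^2\to c^2(1-\rho),\qquad\zeta_t\Rightarrow\zeta.$$
The event $B=1$ is
$$g\cdot(X-m_{t,s})\le\sigma_{t,\delta}\zeta_t-g\cdot y.$$
By (2) and orthogonality, $g$ can be replaced by $g^\circ$ in both inner products, at a cost that vanishes in $L^2$.

By Lemma 9, the left side has conditional law tending to $N(0,c^2\rho)$. The right side tends in law to $c(\zeta-\sqrt{1-\rho}N)$, with $N$ independent of $\zeta$. If $\rho=0$, this limit is almost surely nonzero. So in all cases $h_{t,s}\to\mathbb E[h_\zeta-J_\zeta(\rho)]$. ∎

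### B.3 The limit equation

For $t=\lfloor n\tau\rfloor$, put
$$U_n(\tau)=e_{t,\delta},\qquad E_n(\tau,s)=e_{t,s},\qquad\lambda_n(\tau)=-\tfrac1n\ln\mu_n(C_t),\qquad\alpha_n(d\tau,dz)=d\tau\,\alpha^{(t)}(dz).$$
We use local $L^1$ convergence for functions, and weak convergence for measures on $[0,T]\times[-\infty,\infty]$.

**Proposition 11** *The tuples $(i_n,U_n,E_n,\lambda_n,\alpha_n)$ are tight. Let $(i,U,E,\lambda,\alpha)$ be a limit in law, write $\alpha=du\,\alpha_u(dz)$, and put $J^u=\int J_z\,\alpha_u(dz)$. Almost surely, $i$ is concave and nondecreasing with $i(0+)=0$. Moreover, there is a bounded, nonincreasing, right-continuous $V$, with $0\le V\le U$ almost everywhere, such that for every $\tau\in(0,T)$*
$$G_\tau(v):=\int_0^\tau J^u\big(v/V(u)\big)\,du\le\Psi(v)\quad\text{for all }v\ge0,\text{ with equality at }v=V(\tau).\tag{$\star$}$$
*Also $\lambda(\tau)\ge G_\tau(0)$ for almost every $\tau$, and $V(u)=U(u)$ for almost every $u$ with $\alpha_u(\mathbb R)>0$.*

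*Proof.* **Step 1: two computations of the information.** Let $C_t^A$ be the part of $C_t$ with the same label $A$ as $X$, and define
$$L_{t,s}=-\frac1n\ln\int_{C_t^A}\exp\Big(\sqrt n\,(x-X)\cdot W_s-\frac{ns}2\|x-X\|^2\Big)\mu_n(dx).$$
After normalization, the measure being integrated is the law of $X$ given $\mathcal G_{t,s}$. Itô's formula gives
$$dL_{t,s}=\tfrac12e_{t,s}\,ds+n^{-1/2}(X-m_{t,s})\cdot dW_s.$$
On the other hand, $n(L_{t+1,s}-L_{t,s})$ is $-\ln p_{t,s}$ or $-\ln(1-p_{t,s})$, according to $B$. Given $\mathcal G_{t,s}$, it has mean $h_{t,s}$ and second moment at most 2. Both martingale parts are therefore $O(n^{-1/2})$ in $L^2$, and
$$L_{t,s}\approx L_{t,0}+\frac12\int_0^se_{t,r}\,dr,\qquad L_{t,s}\approx L_{0,s}+\frac1n\sum_{u<t}h_{u,s}.\tag{4}$$

Dropping the label changes $L_{t,s}$ by a nonnegative amount with mean at most $(\ln q)/n$. Without the label, $L_{0,s}$ has conditional mean $i_n(s)$ given $X$, and its expected conditional variance is at most $Cs/n$ by the Poincaré inequality. The same Itô formula shows that $i_n$ is nondecreasing, with $\mathbb Ei_n(s)\le Cs$. Thus
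$$L_{0,s}\approx i_n(s),\qquad L_{0,\delta}\approx0,\qquad L_{t,\delta}\approx\lambda_n(t/n).$$

Compute $L_{t,s}-L_{t,\delta}$ from both parts of (4), and use Lemma 10. For each $\eta>0$,
$$\Big|\frac12\int_0^sE_n(\tau,r)\,dr-i_n(s)+\int_{u\le\tau}J_z\Big(\frac{E_n(u,s)}{U_n(u)}\Big)d\alpha_n\Big|\le2\,\big|\{u\le\tau:U_n(u)\le\eta\}\big|+o(1),\tag{5}$$
where the last term vanishes in probability for uniform $(\tau,s)$.

**Step 2: compactness.** The squared errors $e',e$ for two nested $\sigma$-fields, the first being the coarser, satisfy $\mathbb E|e'-e|\le C(\mathbb Ee'-\mathbb Ee)^{1/2}$. The means $\mathbb Ee_{t,s}$ are bounded and monotone in both arguments. So on any rectangle, $U_n$ and $E_n$ are within $O(\sqrt\epsilon)$, in expected $L^1$ norm, of step functions on a grid of mesh $\epsilon$ with tight values. This gives their tightness. The functions $i_n$ and $\lambda_n$ are monotone with locally bounded means, and $\alpha_n$ lies in a compact set.

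By Skorokhod's representation and a further subsequence, assume that almost surely the tuple converges and its functions converge almost everywhere. By (3), $U$ is nonincreasing, $E(\tau,\cdot)$ is nonincreasing, and $E\le U$. Fatou's lemma gives $U(0+)<\infty$.

Put $\ell(\tau,s)=\frac12\int_0^sE(\tau,r)\,dr$. Where $U(\tau)>0$, (5) and the uniform continuity of $J$ give, almost everywhere,
$$\ell(\tau,s)=i(s)-\int_0^\tau J^u\big(E(u,s)/U(u)\big)\,du.\tag{6}$$
If $U$ vanishes from time $\tau_0$ on, both sides of (6) are constant in $\tau>\tau_0$. By (5) they differ by at most $3(\tau-\tau_0)$, so (6) holds there too.

Thus $\ell$ has a Lipschitz version that is concave in $s$ and nonincreasing in $\tau$, with $\ell(0,\cdot)=i$. Define
$$V(\tau)=2\,\partial_s\ell(\tau,0+)=\sup_{s>0}2\ell(\tau,s)/s.$$
This function is nonincreasing and lower semicontinuous, hence right-continuous, and $V\le U$ almost everywhere.

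Letting $s\to0$ in (6) gives $J^u(V(u)/U(u))=0$ for almost every $u$. By Lemma 7(a), either $V(u)=U(u)$ or $\alpha_u(\mathbb R)=0$, and in the latter case $J^u\equiv0$. So we may replace $U$ by $V$ in (6). The bound on $\lambda$ follows from (4) and Lemma 10 at $s=\delta$.

**Step 3: Hopf's formula.** Fix $\tau$ with $V(\tau)>0$, and put $P=\Psi-G_\tau$. We claim that
$$\ell(\tau,s)=\inf_{v\ge0}\,[\,sv/2+P(v)\,]\qquad(s>0).\tag{7}$$

For $u\le\tau$ let $F_u(v)=J^u(v/V(u))$. Convolving in $v$ gives convex nonincreasing functions $j_u$ with $|j_u-F_u|\le\eta$, whose first two derivatives are bounded uniformly in $u$. Let a bar denote averaging over $[s,s+\epsilon]$. Along any Lipschitz path with $s'(u)=-b\le0$ and $s(\tau)=s$, equation (6) gives
$$\frac d{du}\bar\ell(u,s(u))=-F_u(\bar E)-b\bar E/2-\xi,\qquad \xi:=\overline{F_u(E)}-F_u(\bar E).\tag{8}$$
By Jensen's inequality $\xi\ge0$. Also $\xi\to0$ locally in $L^1$ as $\epsilon\to0$.

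For the upper bound, fix $v$ and take $b=-2j_u'(v)$. By convexity, (8) is at most $-F_u(v)-bv/2+2\eta$. Integrate, let $\epsilon\to0$, use $i(s(0))-s(0)v/2\le\Psi(v)$, and let $\eta\to0$.

For the lower bound, take $b=-2j_u'(\bar E(u,s))$. This field is bounded independently of $\epsilon$, and it is Lipschitz and nondecreasing in $s$. Its flow backward in time therefore does not decrease distances. By convexity, (8) is at least $-F_u(v)-bv/2-2\eta-\xi$ for every $v$. Integrate and choose $v=2i'(s(0))$, for which $i(s(0))-s(0)v/2=\Psi(v)$. Since $\bar\ell(0,\cdot)\ge i$,
$$\bar\ell(\tau,s)\ge\inf_v\,[\,sv/2+P(v)\,]-2\eta\tau-\int_0^\tau\xi(u,s(u))\,du.$$
Integrate over $s$ in a bounded interval. Because the flow does not decrease distances, the last term contributes at most the integral of $\xi$ over a fixed rectangle. Letting $\epsilon\to0$ and then $\eta\to0$ proves (7).

**Step 4: conclusion.** Since $\ell\ge0$, (7) gives $P\ge0$. As $P$ is lower semicontinuous, the infimum is attained at some $v_s$. Then $v_s/2$ is a supergradient of $\ell(\tau,\cdot)$ at $s$. So $v_s\to V(\tau)$ as $s\to0$, while $P(v_s)\le\ell(\tau,s)\to0$. Hence $P(V(\tau))=0$.

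If $V(\tau)=0$, the inequality in $(\star)$ follows from earlier times. In this case $\ell(\tau,\cdot)=0$, so (6) gives $\Psi(0)=\sup i\le G_\tau(0)$. ∎

## C The two simple rules

**Lemma 12** *Consider the offset tree with parameter $z$, or the greedy tree with $z:=0$. There are admissible parameters with $\delta=0$ for which $e_t\approx e_{t,0}$ and, for each $\eta>0$, $\zeta_t\approx z$ on the event $\sigma_{t,0}>\eta$. For the offset tree, also $\mathbb P(B=1\mid\mathcal F_t,g)\approx\Phi(z)$ on the event $\operatorname{tr}\Sigma_t>\eta$.*

Consequently, for these trees $V=U$ is the limit of the true error $e_{\lfloor n\tau\rfloor}$, and $(\star)$ holds with $J^u=J_z$.

*Proof.* For a centered real variable $Z$, call $\operatorname{Var}(\mathbb E[Z\mid B])$ the *gain* of the split $B$. It equals $\operatorname{cov}(Z,B)^2/\operatorname{Var}B$, and the greedy rule maximizes it. A cut at $b\ge0$ has $|\operatorname{cov}(Z,B)|\ge\frac12\mathbb E|Z|-b$, so its gain is at least $(\mathbb E|Z|-2b)_+^2$.

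**The tree removes large eigenvalues.** Consider a cell with fourth central moment at most $K$ and with variance at least $\eta$ along a unit vector $u$. Let $Z_0=u\cdot(X-m_t)$. Hölder's inequality gives $\mathbb E|Z_0|\ge c_0:=\eta^{3/2}K^{-1/2}$.

With probability bounded below in terms of $\eta,K,z$, the component $g\cdot u$ is positive and so large that two things hold. First, $Z=g\cdot(X-m_t)/(g\cdot u)$ is within $c_0/10$ of $Z_0$ in $L^2$. Second, the offset threshold for $Z$ is at most $c_0/10$. For either rule, $\mathbb E[Z\mid B]$ then has $L^2$ norm at least $0.7c_0$, and $\mathbb E[Z_0\mid B]$ has norm at least $0.6c_0$.

So $\mathbb E[\|m_{t+1}-m_t\|^2\mid\mathcal F_t]$ is bounded below on such cells. But $\sum_t\mathbb E\|m_{t+1}-m_t\|^2\le C$. It follows that $\mathbb E\|\Sigma_t\|\to0$ for uniform $t$.

Let $q\to\infty$ so slowly that $q\,\mathbb E\|\Sigma_t\|\to0$ and $\ln q=o(n)$. The law of total covariance shows that $\mathbb E\|\Sigma_{t,0}\|$ and $\mathbb E\|m_{t,0}-m_t\|^2$ are both at most $q\,\mathbb E\|\Sigma_t\|$. This gives admissibility with $g^\circ=g$. It also gives $e_t\approx e_{t,0}$ and $g\cdot m_t\approx g\cdot m_{t,0}$.

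**The position of the cut.** By the chain rule, $\sum_tI(A;B\mid\mathcal F_t,g)\le\ln q=o(n)$. Condition on $(\mathcal F_t,g)$, and take a good sequence with $\operatorname{tr}\Sigma_t\to c^2>0$. Put $Z=g\cdot(X-m_t)$ and $\theta'=\theta-g\cdot m_t$.

By Lemma 9 and (3), $(Z,\sigma_{t,0})\Rightarrow(RN,R)$, with bounded fourth moments and $\mathbb ER^2=c^2$. Since $\sigma_{t,0}$ is a function of $A$, Pinsker's inequality makes it asymptotically independent of $B$.

Suppose $\theta'\to b$, finite and nonzero. Then $\mathbf 1\{RN\le b\}$ is independent of $R$. So $\Phi(b/R)$ is constant, and $R=c$ almost surely. For the offset rule $b=zc$, which proves its claims.

The greedy rule has gain at least $(\mathbb E|Z|)^2$, which stays positive. Bounded fourth moments then force $\theta'$ to stay bounded. If $\theta'\to b\ne0$, then $R=c$, and the gain tends to
$$c^2w(b/c)<c^2w(0)=\lim(\mathbb E|Z|)^2,$$
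a contradiction. Thus $\theta'\to0$.

Finally, cells of small trace do not matter, since $\mathbb P(\sigma_{t,0}>\eta,\ \operatorname{tr}\Sigma_t\le\eta')\le\eta'/\eta^2$. ∎

## D Counting levels

The bound $J_z\le J_0$ does not by itself show that central cuts are best. Reducing $V$ early makes the later terms $J(v/V)$ in $(\star)$ smaller. The next lemma shows that holding back never pays.

**Lemma 13** *Suppose $V$ satisfies $(\star)$ with arbitrary mixtures $J^u$, and $V_*$ satisfies it with $J^u=J_0$ and the same $\Psi$. Both are assumed bounded, nonincreasing and right-continuous. Then $V\ge V_*$ on $(0,T)$.*

*Proof.* Use the variable $x=-\ln v\in(-\infty,\infty]$. Let $\nu$ and $\nu_*$ be the images of Lebesgue measure on $(0,T)$ under $-\ln V$ and $-\ln V_*$. Put $\Lambda(x)=(\nu-\nu_*)(-\infty,x]$. We must show that $\Lambda\ge0$.

Let $F(x)$ be $G_T(e^{-x})$ for $V$, minus the same quantity for $V_*$. It is continuous on $(-\infty,\infty]$ and has an integrable derivative. We have $G_T(V(\tau))=G_\tau(V(\tau))$, and likewise for $V_*$. So $(\star)$ gives
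$$F\ge0\text{ on }\operatorname{supp}\nu,\qquad F\le0\text{ on }\operatorname{supp}\nu_*.$$
By Lemma 7(b), almost everywhere,
$$F'(x)\le\int_{y\le x}k_0(x-y)\,(\nu-\nu_*)(dy)=\int_0^\infty f(y)\,[\Lambda(x)-\Lambda(x-y)]\,dy.\tag{9}$$

Suppose $\Lambda$ is negative somewhere. It is right-continuous, has bounded variation, and vanishes far to the left. By the coarea formula, there is $c>0$ for which $S=\{\Lambda<-c\}$ is, up to a null set, a nonempty finite union of separated intervals $(a,b)$.

Each left endpoint lies in $\operatorname{supp}\nu_*$, because $\Lambda$ crosses $-c$ downward there. Each right endpoint lies in $\operatorname{supp}\nu$. This includes $b=\infty$, since the two measures have equal total mass. Therefore
$$\int_SF'=\sum\,[F(b)-F(a)]\ge0.$$

On the other hand, put $\psi=(-c-\Lambda)_+$. Then
$$\mathbf 1_S(x)\,[\Lambda(x)-\Lambda(x-y)]\le\psi(x-y)-\psi(x).$$
The right side integrates over $x$ to $-y\,\psi(\infty-)\le0$. The inequality is strict when $x\in S$ and $y$ is so large that $\Lambda(x-y)=0$. Now integrate (9) over $S$. Fubini's theorem applies because $\int yf(y)\,dy=\ln2$. Since $f>0$, we get $\int_SF'<0$, a contradiction. ∎

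*Proof of Theorem 2.* If the theorem fails, there are counterexamples with $n\to\infty$ and $\ln M=o(n)$. Take $T=1+\epsilon$, and extend $\mathcal T$ by arbitrary splits. Run both trees on the same $X$, and pass to a joint limit in Proposition 11.

The two limits have the same profile. Lemmas 12 and 13 give $V_*\le V\le U$ almost everywhere, where $V_*$ belongs to the greedy tree. Mean errors decrease with depth and with side information, and the errors are uniformly integrable. Hence
$$\limsup\mathrm{Err}_{\lceil(1+\epsilon)n\rceil}(\text{greedy})\le\frac1\epsilon\int_1^{1+\epsilon}\mathbb EV_*\le\frac1\epsilon\int_1^{1+\epsilon}\mathbb EU\le\liminf\mathrm{Err}_n(\mathcal T),$$
a contradiction. ∎

*Proof of Theorem 5(a).* Limits of the greedy tree, taken for all integer horizons, give existence. Lemma 13 gives uniqueness. For any limiting profile and $\tau'<\tau<\tau''$, the averaging just used gives
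$$\limsup\mathrm{Err}_{\lfloor n\tau\rfloor}(\text{greedy})\le\mathbb EV_*(\tau'),\qquad\liminf\mathrm{Err}_{\lfloor n\tau\rfloor}(\mathcal T)\ge\mathbb EV_*(\tau'').\tag{10}$$
Let $\tau'$ and $\tau''$ tend to $\tau$. ∎

## E Counting leaves

**Lemma 14** *Under $(\star)$, $V(\tau)\ge\Gamma(G_\tau(0))$. If $J^u=J_z$ for all $u$, then also $V(\tau)\le\Gamma(r)$ for every $0\le r<w(z)\tau/2$.*

*Proof.* Put $v=V(\tau)$. We use the inequality $\Psi(y)\ge i(s)-sy/2$, which is an equality at $y=2i'(s)$.

Suppose $2i'(s)>v$. The convex function $y\mapsto G_\tau(y)-i(s)+sy/2$ is nonnegative at $v$ and nonpositive at $2i'(s)$. So it is nonnegative at $0$, that is, $i(s)\le G_\tau(0)$. Right-continuity of $i'$ now gives the first claim.

For the second, assume $v>0$ and put $s(u)=w(z)\int_0^u du'/V(u')$. By Lemma 7(a), for $y<v$,
$$\Psi(y)-\Psi(v)\ge G_\tau(y)-G_\tau(v)\ge(v-y)\,s(\tau)/2.$$
If $y=2i'(s)$, the left side is at most $(v-y)s/2$. Hence $2i'(s)\ge V(\tau)$ for all $s<s(\tau)$. The same holds at each earlier time, so
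$$i(s(\tau))\ge\int_0^\tau\tfrac12V(u)\,s'(u)\,du=w(z)\tau/2>r.$$
Thus $s_r<s(\tau)$, and $\Gamma(r)\ge v$. ∎

*Proof of Theorems 3 and 5(b).* Pass to a subsequence on which the profile converges in law. Fix $0<r<r_1<r'<r_2<r''$.

**Lower bound.** Consider a pruning with at most $e^{rn}$ leaves and depth at most $Ln$. Let $t^*$ be the first time at which $\mu_n(C_t)<e^{-r_1n}$, capped at $\lfloor Ln\rfloor$. Every leaf of mass at least $e^{-r_1n}$ is a union of cells $C_{t^*}$. The other leaves have total mass $o(1)$. By the fourth moment bound, the pruning has error at least $\mathbb Ee_{t^*}-o(1)$.

Take $T>L$, and include $(t^*/n,e_{t^*})\to(\tau^*,e^*)$ in the joint limit. We have $\lambda\le r_1$ before $\tau^*$, so $G_{\tau^*}(0)\le r_1$. Applying (3) with $y=m_{\min(t,t^*)}$ gives $e^*\ge U(\tau)\ge V(\tau)$ for almost every $\tau>\tau^*$. For $\tau$ near $\tau^*$ we have $G_\tau(0)\le r'$, so Lemma 14 gives $e^*\ge\Gamma(r')$. Therefore
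$$\liminf\,(\text{error with at most }e^{rn}\text{ leaves})\ge\mathbb E\,\Gamma(r').\tag{11}$$

**Upper bound.** By Lemma 7(c), we can choose $z$ and $\tau$ with $2r'/w(z)<\tau<r_2/h_z$. Grow the offset tree to depth $t_1=\lfloor n\tau\rfloor$, but do not split cells of mass below $e^{-r_2n}$. For large $n$, it has at most $1+t_1e^{r_2n}\le e^{r''n}$ leaves.

Let $t_2$ be the first time at which $\operatorname{tr}\Sigma_t\le\eta$, capped at $t_1$. Lemma 12 and the martingale argument for (4) give $-\ln\mu_n(C_{t_2})\le n\tau h_z+o(n)$ in probability. So with probability tending to one, the leaf of $X$ lies at depth at least $t_2$. The error is therefore at most
$$\mathbb Ee_{t_2}+o(1)\le\mathbb Ee_{t_1}+\eta+o(1).$$
By Lemmas 12 and 14, $\limsup\mathbb Ee_{t_1}\le\mathbb E\,\Gamma(r')$. As $\eta$ is arbitrary,
$$\limsup\,(\text{error of the pruned offset tree})\le\mathbb E\,\Gamma(r').\tag{12}$$

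Theorem 5(b) follows from (11) and (12), each applied with all its rates near the given one. For Theorem 3, take $r=\ln2$ and $r''=(1+\epsilon)\ln2$. Then $z$ and $\tau$ depend only on $\epsilon$, and a sequence of counterexamples would contradict (11) and (12). ∎

## F Manifolds

We prove Theorem 6, taking $n=d$.

**The best quantizer.** A chart changes volume by a factor between $\gamma^{-d}$ and $\gamma^d$. For small $y$, the isodiametric inequality shows that any ball of radius $y$ has mass at most $(\gamma^2y/a_d)^d$. A ball centered on $\mathcal M_d$ has mass at least $(y/(\gamma^2a_d))^d$. A union bound and a random codebook, respectively, now show that $Q\sim a^24^{-R}$ as $d\to\infty$ and then $R\to\infty$.

**The profile.** At a point $x$, with $g$ standard Gaussian,
$$d\,i_d(s)=-\mathbb E\ln\int\exp\Big(\sqrt{ds}\;g\cdot(y-x)-\frac{ds}2\|y-x\|^2\Big)\mu_d(dy).$$
Split the integral into its parts inside and outside $B(x,r_0)$. By the Poincaré inequality, the logarithm of each nonempty part has standard deviation $O(\sqrt{ds})$. So, up to $o(d)$, the expected logarithm of the sum is the larger of the two expected logarithms.

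The lower bound on masses of balls gives covering numbers at most $(C/y)^d$ at radius $y\le1$. Dudley's entropy bound then gives $\mathbb E\sup_{y\in\mathcal M_d}g\cdot(y-x)\le C\sqrt d$. Hence the outer part has expected logarithm at most $d(C\sqrt s-sr_0^2/2)$.

For the inner part we use Gaussian interpolation, as in [20]. For a fixed finite measure $m$ and a centered Gaussian process $Z$, the quantity $\mathbb E\ln\int e^{Z_y}m(dy)$ does not decrease when all the variances $\mathbb E(Z_y-Z_{y'})^2$ are increased. Through the chart, the expected logarithm of the inner part thus lies between two quantities of the form
$$\mathbb E\ln\int\exp\Big(c\sqrt{ds}\;g\cdot y-\frac{ds}{2c^2}\|y\|^2\Big)\frac{c^d\,dy}{\operatorname{vol}\mathcal M_d}.$$
The upper bound has $c=\gamma$ and domain $\mathbb R^d$. The lower bound has $c=1/\gamma$ and domain $B(0,r_0/2)$.

Over $\mathbb R^d$, the value is $-\frac d2\ln(a^2s)+O(\gamma-1)d+o(d)$. For $s\ge C/r_0^2$, the ball carries at least half of the integral with probability tending to one. By concentration again, restricting to it costs only $o(d)$. Consequently all limiting profiles satisfy, uniformly,
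$$i(s)=\tfrac12\ln(a^2s)+o(1)\qquad(s\to\infty).$$

Concavity gives $2i'(s)\sim1/s$, and so $\Gamma(r)\sim a^2e^{-2r}$. With (12), this proves (c). Writing $\Psi$ as a function of $x=-\ln v$, we also get
$$\Psi(x)=\tfrac12(x+\ln a^2-1)+o(1)\qquad(x\to\infty).\tag{13}$$

**The constant.** By (13) and $(\star)$, $V_*$ is positive and tends to zero. Also $V_*\le4$. Let $\nu$ be the image of Lebesgue measure on $(0,\infty)$ under $-\ln V_*$. Put $K(x)=J_0(e^{-x})$ and $G=K*\nu$. Then $G\le\Psi$, with equality on $\operatorname{supp}\nu$.

For $x\in\operatorname{supp}\nu$,
$$K(1)\,\nu[x,x+1]\le G(x+2)-G(x)\le\Psi(x+2)-\Psi(x)\le C.$$
So unit intervals have bounded mass. If $(x,x')$ is a gap in the support, then
$$(x'-x)/2-C\le G(x')-G(x)\le\int_{y\le x}H_0(e^{y-x})\,\nu(dy)\le C,$$
because $H_0(e^{-y})=O(e^{-y/2})$. So the gaps have bounded length.

Take any $\tau_j\to\infty$, allowing the limiting profile to vary with $j$, and put $x_j=-\ln V_*(\tau_j)$. The mass bound gives $x_j\to\infty$. Translate by $-x_j$. Along a subsequence, $\nu$ converges vaguely to some $\nu_\infty$, and $\Psi-G$ converges locally uniformly to some $P\ge0$. Extending $k_0$ by zero to the left, we have
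$$P'=\tfrac12-k_0*\nu_\infty\quad\text{almost everywhere}.$$
The zero set of $P$ contains $\operatorname{supp}\nu_\infty$ and has bounded gaps. On each gap $P$ is convex, since $k_0$ decreases on $(0,\infty)$. Hence $P\equiv0$, and $k_0*\nu_\infty=\frac12$.

The Fourier transform of $k_0$ never vanishes: $\int k_0=\ln2$, and for $\omega\ne0$,
$$\int k_0(x)\sin(\omega x)\,dx=\int_0^\infty f(y)\frac{1-\cos\omega y}{\omega}\,dy\ne0.$$
By Wiener's Tauberian theorem, convolution with such a kernel is injective on bounded functions. Applying this to mollifications of $\nu_\infty$ gives $\nu_\infty=dx/(2\ln2)$.

Finally, use $J_0+H_0=\ln2$ and equality in $(\star)$:
$$\tau_j\ln2=\Psi(x_j)+\int_0^{\tau_j}H_0\Big(\frac{V_*(\tau_j)}{V_*(u)}\Big)du=\Psi(x_j)+\frac1{2\ln2}\int_0^\infty H_0(e^{-y})\,dy+o(1).$$
With (13), this says that $V_*(\tau)\sim\kappa a^24^{-\tau}$, uniformly over limiting profiles. Now (10) proves (a) and the first part of (b).

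For a pruning of the greedy tree, repeat the lower bound of Section E with $r=R\ln2$. Here $G_\tau(0)=\tau\ln2$, so $\tau^*\le r_1/\ln2$ and $e^*\ge V_*(r'/\ln2)$. Taking $r'$ close to $r$ completes (b). ∎
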